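# On iterated observations of intelligent agents: Complete calculi and a barrier for finite models

Claude

*Autonomous unpublished manuscript*

## Abstract

Public observation logic (POL) describes how knowledge changes when agents compare public observations with regular expectations. We give a finite Hilbert calculus that is sound and weakly complete for full POL, with Kleene star and any finite number of agents. One Löb scheme makes it complete for finite expectations, and a second makes it complete for finite models with finite expectations. Finite models with regular expectations behave differently. Over two or more letters, they have no complete finite calculus whose axiom and rule schemes preserve truth in finite models and continue to do so when letters are added. Our three calculi meet this soundness requirement for their own classes of models.

## 1 Introduction

An agent who knows which protocols might be running can learn more by watching. Public observation logic [1] models this process. Each state of an epistemic model carries a regular expression, its *expectation*, and a public observation deletes the states that did not expect it. The formula $[\pi]\varphi$ says that $\varphi$ holds after every possible observation matching $\pi$.

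**Example 1.** Alice watches a robot drive along a road, and the observation $a$ is one more step forward. She knows that its battery will run out, but she knows no bound on its range. Her situation is described by
$$\eta \;=\; K\langle a^*\rangle[a]\bot\;\wedge\;K[a^*]\hat K\langle a\rangle\top .$$
Both conjuncts concern observations of unbounded length, so both use the Kleene star.

Chakraborty, Ghosh, Ghosh and Schwarzentruber studied model checking for POL [2]. They then gave a tableau system for its star-free fragment and proposed the star as the next challenge [3]. Satisfiability with the star is studied in [4]. To our knowledge, no complete proof system for the full logic has been given. Its existence cannot be taken for granted, since public announcement logic with iteration has no recursive axiomatization [5].

There are four natural versions of the question. Expectations may be regular, as in [1], or finite, as in [3]. Models may be arbitrary, or finite, as in model checking. Figure 1 gives our answers.

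| | Regular expectations | Finite expectations |
|---|---|---|
| **Arbitrary models** | $\mathsf H$ (Theorem 1) | $\mathsf H+\mathsf{L1}$ (Theorem 3) |
| **Finite models** | none if $\lvert\Sigma\rvert\ge2$ (Theorem 2) | $\mathsf H+\mathsf{L1}+\mathsf{L2}$ (Theorem 3) |

*Figure 1: Finite calculi that are robustly sound (Definition 3) and derive all valid formulas.*

Robust soundness means that the schemes preserve truth in each model of the class, also over larger alphabets. The negative result allows any finite set of such axioms and rules, including schemes with variables for regular expressions. The formulas that escape them use one agent, two letters and no propositions.

*Outline.* Section 2 contains the definitions, and Section 3 uses Example 1 to separate the four logics. Section 4 proves completeness for POL. Section 5 proves the negative result, and Section 6 treats finite expectations. Sections 7 and 8 discuss related work and open questions.

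## 2 Background

Fix finite nonempty sets $\Sigma$ of letters and $Agt$ of agents, and a countable set of propositions.

**Definition 1 (Syntax).** Expressions and formulas are given by
$$\pi::=\emptyset\mid\varepsilon\mid a\mid\pi\pi\mid\pi+\pi\mid\pi^*,\qquad \varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid[\pi]\varphi .$$

The duals are $\hat K_i$ and $\langle\pi\rangle$. We omit the agent when only one matters. The *knowledge depth* of a formula is its nesting depth of knowledge operators. As an expression, $\Sigma$ is the sum of all letters, and $\Sigma^+=\Sigma\Sigma^*$.

We write $\mathcal L(\pi)$ for the language of $\pi$. Fix one expression for each regular language, and let $\pi\backslash a$ be the one chosen for $\{w: aw\in\mathcal L(\pi)\}$. Every expression has finitely many iterated residuals.

**Definition 2 (Models and truth).** A model is a tuple $\mathcal M=\langle S,\sim,V,Exp\rangle$. Each $\sim_i$ is an equivalence relation on $S$, the map $V$ is a valuation, and each $Exp(s)$ is a nonempty regular language.

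A state $s$ *survives* $w$ if $w$ is a prefix of a word in $Exp(s)$. The update $\mathcal M|_w$ keeps the surviving states and replaces $Exp(s)$ by $\{v:wv\in Exp(s)\}$.

Propositions, connectives and $K_i$ have their usual meaning. We put $\mathcal M,s\models[\pi]\varphi$ iff $\mathcal M|_w,s\models\varphi$ for every $w\in\mathcal L(\pi)$ that $s$ survives.

This definition also makes sense for non-regular expectations, and we then speak of a *generalized model*. A formula holds *throughout* $\mathcal M$ if it is true at every state of every $\mathcal M|_w$.

**Definition 3 (Calculi).** A *scheme* is built like a formula, but may also contain variables for formulas, expressions, letters, agents and propositions. A *rule* has finitely many schemes as premises and one as conclusion. An axiom is a rule without premises, and a *finite calculus* is a finite set of rules.

A calculus is *robustly sound* for a class of models if the following holds for every finite $\Sigma'\supseteq\Sigma$. Whenever the premises of a rule instance over $\Sigma'$ hold throughout a model of the class over $\Sigma'$, so does its conclusion.

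A calculus may depend on $\Sigma$ and mention particular letters. If one works with an unlimited supply of letters, as is usual in dynamic logic, the reference to $\Sigma'$ disappears.

## 3 An application

We can now ask what kind of model Alice needs. For each $n\ge0$, take a state with expectation $a^n$, and make all states indistinguishable. This model has finite expectations and satisfies $\eta$.

No finite model satisfies $\eta$. By the first conjunct, every state in Alice's class fails to survive some $a^n$. If the class is finite, there is a largest $n$ such that some state in it survives $a^n$. At that state, after $a^n$, the formula $\hat K\langle a\rangle\top$ is false. This contradicts the second conjunct.

On the other hand, $[a^*]\langle a\rangle\top$ has a one-state model but no model with finite expectations. The four classes in Figure 1 therefore have four different logics.

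The formula $\eta$ also shows that the finite model property stated in [4, Theorem 7] fails when infinite models are admitted, as they are in the definitions there. We use no result of that paper.

## 4 A complete calculus for POL

### 4.1 The axioms

The calculus $\mathsf H$ consists of a finite axiomatization of propositional logic, modus ponens, necessitation for $K_i$ and $[\pi]$, and the schemes in Figure 2.

| | |
|---|---|
| Knowledge | $K_i(\varphi\to\psi)\to(K_i\varphi\to K_i\psi)$, $\quad K_i\varphi\to\varphi$, $\quad\neg K_i\varphi\to K_i\neg K_i\varphi$ |
| Distribution | $[\pi](\varphi\to\psi)\to([\pi]\varphi\to[\pi]\psi)$ |
| Constants | $[\emptyset]\varphi$, $\quad[\varepsilon]\varphi\leftrightarrow\varphi$ |
| Operations | $[\pi\pi']\varphi\leftrightarrow[\pi][\pi']\varphi$, $\quad[\pi+\pi']\varphi\leftrightarrow[\pi]\varphi\wedge[\pi']\varphi$ |
| Star | $[\pi^*]\varphi\leftrightarrow\varphi\wedge[\pi][\pi^*]\varphi$, $\quad\varphi\wedge[\pi^*](\varphi\to[\pi]\varphi)\to[\pi^*]\varphi$ |
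| Determinism | $\langle a\rangle\varphi\to[a]\varphi$ |
| Facts | $p\to[a]p$, $\quad\neg p\to[a]\neg p$ |
| Observation | $\langle a\rangle\hat K_i\varphi\leftrightarrow\langle a\rangle\top\wedge\hat K_i\langle a\rangle\varphi$ |

*Figure 2: The axioms of $\mathsf H$. Here $a$ ranges over letters and $p$ over propositions.*

**Theorem 1.** *The calculus $\mathsf H$ is robustly sound, even for generalized models, and derives every formula valid in all models. In particular, every formula with a generalized model has a model with regular expectations.*

Soundness follows directly from the truth definition and the identity $(\mathcal M|_v)|_w=\mathcal M|_{vw}$. The rest of this section proves completeness.

The calculus contains the Segerberg axioms, which are complete for propositional dynamic logic (PDL) without tests [6]. It therefore derives all substitution instances of validities of that logic. We use two consequences.

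**(U)** Let $\chi_\pi$ be $\chi$ if $\varepsilon\in\mathcal L(\pi)$, and $\bot$ otherwise. Then
$$\vdash\langle\pi\rangle\chi\leftrightarrow\chi_\pi\vee\bigvee_{a}\langle a\rangle\langle\pi\backslash a\rangle\chi .$$

**(I)** Let a formula $\theta_\rho$ be given for $\rho=\pi$ and for each iterated residual $\rho$ of $\pi$. Suppose that $\vdash\theta_\rho\to[a]\theta_{\rho\backslash a}$ for all $\rho$ and $a$, and that $\vdash\theta_\rho\to\chi$ whenever $\varepsilon\in\mathcal L(\rho)$. Then $\vdash\theta_\pi\to[\pi]\chi$.

For (I), necessitate the hypotheses with $[\Sigma^*]$. The implication from the resulting formulas to the conclusion is an instance of a PDL validity.

Fix a consistent formula $\varphi$ of knowledge depth $d$. Up to provable equivalence, we may treat $\hat K_i$ and $\langle\pi\rangle$ as the primitive modalities. Let $\Gamma^0$ be the least set that contains $\varphi$ and $\top$ and is closed under subformulas and under $\langle\pi\rangle\chi\mapsto\langle\pi\backslash a\rangle\chi$. Put
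$$\Gamma=\Gamma^0\cup\{\langle a\rangle\psi:a\in\Sigma,\ \psi\in\Gamma^0\}.$$
Both sets are finite.

### 4.2 Types and chains

Call maximal consistent sets *points*. Write $x\sim_i y$ if $\hat K_i\psi\in x$ for all $\psi\in y$. As usual, this is an equivalence relation, and $\hat K_i\psi\in x$ iff $\psi$ belongs to some point of the $i$-class $[x]_i$.

Put $xa=\{\psi:\langle a\rangle\psi\in x\}$ if $\langle a\rangle\top\in x$, and $xa=\dagger$ otherwise. Put $\dagger a=\dagger$. For a set $c$ of points, let $ca=\{xa:x\in c\}\setminus\{\dagger\}$.

**Lemma 1.** *If $xa\ne\dagger$, then $xa$ is a point with the same propositions as $x$. If $c$ is an $i$-class, then $ca$ is empty or an $i$-class.*

*Proof.* The first assertion follows from Determinism and Facts.

For the second, let $x\in c$ with $xa\neq\dagger$. If $y\in c$, $ya\ne\dagger$ and $\psi\in ya$, then $\hat K_i\langle a\rangle\psi\in x$. Observation gives $\hat K_i\psi\in xa$. Thus $ya\sim_i xa$.

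Conversely, let $y'\sim_i xa$. By Observation, $\hat K_i\langle a\rangle\psi\in x$ for every $\psi\in y'$. As $y'$ is closed under conjunction, the set
$$\{\chi:K_i\chi\in x\}\cup\{\langle a\rangle\psi:\psi\in y'\}$$
is consistent. Any point $y$ containing it satisfies $y\in c$ and $ya=y'$. ∎

The *$k$-type* $tp_k(x)$ records the formulas of $\Gamma\cap x$ of knowledge depth at most $k$. If $k>0$, it also records $tp_{k-1}([x]_i)$ for each agent $i$, where $tp_k(c)=\{tp_k(y):y\in c\}$. We put $tp_k(\dagger)=\dagger$, and write $\psi\in\alpha$ if the type $\alpha$ records $\psi$.

There are finitely many $k$-types. By induction on $k$, each type $\alpha\ne\dagger$ has a formula $\delta_\alpha$ that belongs to exactly the points of that type. Indeed, for a nonempty set $C$ of $k$-types, the formula
$$\delta_{i,C}=\bigwedge_{\alpha\in C}\hat K_i\delta_\alpha\wedge K_i\bigvee_{\alpha\in C}\delta_\alpha$$
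belongs to $x$ iff $tp_k([x]_i)=C$.

A witness for $\hat K_i\psi$ must evolve consistently with the state that requested it, and with all earlier requests. We therefore follow whole sequences of witnesses.

**Definition 4 (Chains).** A *chain* is a sequence $x_0,c_1,x_1,c_2,\ldots$ ending with $x_j$ or $c_j$ for some $j\le d$, such that:

- each $x_l$ is a point or $\dagger$;
- each $c_l$ is an $i_l$-class or empty, and consecutive agents $i_l$ differ;
- $x_{l-1}$ and $x_l$, when present, belong to $c_l\cup\{\dagger\}$.

Its *shape* consists of its length and its agents. The shape is a *point shape* or a *class shape* according to its last entry. The *type* of the chain is obtained by applying $tp_{d-l}$ to $c_l$ and $x_l$. The entries $\dagger$ and $\emptyset$ are *dead*, and all others are *live*.

By Lemma 1, letters act on chains entry by entry. For chain types, write $\gamma\to_a\gamma'$ if some chain $\xi$ has type $\gamma$ and $\xi a$ has type $\gamma'$. Every chain type has an $a$-successor, and dead entries stay dead.

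Let $\mathrm{last}(\gamma)$ be the last entry of $\gamma$. Suppose that $\gamma\to_a\gamma'$ has a point shape and that $\mathrm{last}(\gamma)$ is a live $k$-type. Then, for $\psi\in\Gamma^0$ of knowledge depth at most $k$,
$$\langle a\rangle\psi\in\mathrm{last}(\gamma)\quad\text{iff}\quad \mathrm{last}(\gamma')\text{ is live and contains }\psi. \tag{1}$$

**Lemma 2 (Lifting).** *Let $\gamma\to_a\gamma'$.*

1. *Every chain type extending $\gamma$ by one entry has an $a$-successor extending $\gamma'$.*
2. *If the shape is a class shape and $\alpha'\in\mathrm{last}(\gamma')$, then $(\gamma,\alpha)\to_a(\gamma',\alpha')$ for some $\alpha\in\mathrm{last}(\gamma)$.*

*Proof.* Let the chain $\xi$ witness $\gamma\to_a\gamma'$. For (1), it suffices to extend $\xi$ to a chain of the prescribed type.

If $\xi$ ends with a class entry, the required new entry is $\dagger$ or has a type that occurs in that class. If $\xi$ ends with a live point, its class has the required type, since this is recorded in the type of the point. If $\xi$ ends with $\dagger$, any class entry of the required type may follow.

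For (2), let $\xi$ end with $c$. Choose $y\in c$ such that $ya$ has type $\alpha'$, and append $y$. ∎

**Lemma 3.** *Every chain type $\gamma$ with a live last entry has a consistent formula $\delta_\gamma$ with the following property. A point $x$ contains $\delta_\gamma$ iff some chain of type $\gamma$ ends with $x$ (for a point shape) or with the class of $x$ (for a class shape).*

*Proof.* Put $\delta_{(\alpha)}=\delta_\alpha$ and $\delta_{(\gamma,\alpha)}=\delta_\gamma\wedge\delta_\alpha$. For a last entry $C$ belonging to agent $i$, put
$$\delta_{(\gamma,C)}=\begin{cases}\delta_{i,C}\wedge\hat K_i\delta_\gamma&\text{if }\mathrm{last}(\gamma)\text{ is live},\\ \delta_{i,C}&\text{otherwise.}\end{cases}$$
The property follows by induction on the length. Consistency holds because every chain type is the type of a chain. ∎

**Lemma 4 (Fulfilment).** *Let $\gamma$ have a point shape, and let $\langle\pi\rangle\chi\in\mathrm{last}(\gamma)\cap\Gamma^0$. Some path from $\gamma$ reads a word of $\mathcal L(\pi)$ and ends in a type whose last entry contains $\chi$.*

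*Proof.* Let $\rho$ be $\pi$ or an iterated residual of $\pi$. Let $Y_\rho$ be the set of chain types of this shape that have a live last entry and no such path for $\rho$. Put $\theta_\rho=\bigvee_{\beta\in Y_\rho}\delta_\beta$.

If $\varepsilon\in\mathcal L(\rho)$, no member of $Y_\rho$ has $\chi$ in its last entry. Hence $\vdash\theta_\rho\to\neg\chi$.

Suppose that $\theta_\rho\in x$ and $xa\ne\dagger$. By Lemma 3, some chain $\xi$ ending with $x$ has its type in $Y_\rho$. The chain $\xi a$ ends with $xa$ and has its type in $Y_{\rho\backslash a}$. Thus $\theta_{\rho\backslash a}\in xa$. This shows that every point contains $\theta_\rho\to[a]\theta_{\rho\backslash a}$, so the formula is derivable.

By (I), $\vdash\theta_\pi\to[\pi]\neg\chi$. If $\gamma$ were in $Y_\pi$, the last point of a chain of type $\gamma$ would contain both $\langle\pi\rangle\chi$ and $[\pi]\neg\chi$. ∎

### 4.3 Generic trees

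A *tree* of a given shape is a map $T$ from $\Sigma^*$ to chain types of that shape such that $T(w)\to_aT(wa)$ for all $w$ and $a$. These trees form a compact metrizable space. Its basic open sets are obtained by prescribing the values on some $\Sigma^{\le n}$. Every such prescription that respects the edges extends to a tree.

A *lift* of $T$ is a tree with one more entry that projects to $T$ when this entry is deleted. By Lemma 2(1), a partial lift on a nonempty finite prefix-closed set extends to a lift. Consequently, the projection is continuous and open.

We define *good* trees by recursion, starting with the longest shapes.

- A tree $T$ of a point shape ending with $x_j$ is good if it meets two conditions.
  - **(F)** Whenever $\langle\pi\rangle\chi\in\mathrm{last}(T(w))\cap\Gamma^0$, there is $v\in\mathcal L(\pi)$ with $\chi\in\mathrm{last}(T(wv))$.
  - **(C)** If $j<d$, then $T$ has a good lift for every agent $i\neq i_j$. When $j=0$, this is required for every agent.
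- A tree $T$ of a class shape is good if, for all $w$ and all $\alpha\in\mathrm{last}(T(w))$, it has a good lift $T'$ with $\mathrm{last}(T'(w))=\alpha$.

**Lemma 5.** *For every shape, the good trees form a comeagre set.*

*Proof.* For fixed $w$ and $\langle\pi\rangle\chi$, condition (F) is open. To see that it is dense, prescribe a tree on $\Sigma^{\le n}$, with $n\ge|w|$, and suppose that the formula occurs at $w$. By (U) and (1), we can follow residuals down from $w$ until either the requirement is met or we reach depth $n$. In the latter case, continue along a path supplied by Lemma 4. Thus (F) holds on a comeagre set.

Next we need a form of the Kuratowski–Ulam theorem. Let $f$ be one of our projections, and let $A$ be comeagre in its domain. We claim that $A$ is dense in $f^{-1}(T)$ for comeagre many $T$.

Choose dense open sets $O_n$ whose intersection is contained in $A$. For a basic open set $U$, the set $f(U\cap O_n)$ is open and dense in the open set $f(U)$. Hence $f(U)\setminus f(U\cap O_n)$ is nowhere dense. If $T$ avoids these countably many sets, each $O_n$ is dense in its fibre. Baire's theorem in that compact fibre proves the claim.

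Now argue by recursion on shapes, taking $A$ to be the good trees of a shape with one more entry.

For a point shape, every fibre is nonempty: extend the root type and use Lemma 2(1). So (C) holds on a comeagre set.

For a class shape, let $\alpha\in\mathrm{last}(T(w))$. The lifts with last entry $\alpha$ at $w$ form an open subset of the fibre. It is nonempty, because we can lift backwards from $w$ to the root by Lemma 2(2), and then forwards by Lemma 2(1). For comeagre many $T$, every such subset therefore contains a good lift. ∎

### 4.4 Soundness and completeness

It remains to construct a model with regular expectations. A labelled tree is *regular* if each label occurs on a regular set of words. We use Rabin's basis theorem [7]: every nonempty set of finitely labelled trees on $\Sigma^*$ that is definable in monadic second-order logic (MSO) contains a regular tree.

Goodness is MSO-definable, by the recursion that defines it. A fixed regular tree is also MSO-definable. Hence, if a good tree is regular, each lift required by its goodness can be chosen regular.

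*Proof of Theorem 1.* Consider trees of the shape $x_0$ that contain $\varphi$ at the root. They form a nonempty open set. By Lemma 5 one of them is good, and by Rabin's theorem we may choose it regular. Attach it to an initial state $s_0$ of depth $0$.

Suppose that a state $r$ of depth $j<d$ carries a regular good tree $T_r$. For each agent $i$ mentioned in (C), choose a regular good lift $U_{r,i}$. For every $w$ and $\alpha\in\mathrm{last}(U_{r,i}(w))$, create a child of $r$ of depth $j+1$. It carries a regular good lift of $U_{r,i}$ whose last entry at $w$ is $\alpha$.

The state $r$ and these children form one $i$-class. Each state belongs to at most one such class for each agent. All remaining classes are singletons.

Write $\alpha_s(w)=\mathrm{last}(T_s(w))$, and put
$$Exp(s)=\{w:\alpha_s(w)\ne\dagger\}.$$
This language is nonempty, prefix-closed and regular. Let $V(s)$ consist of the propositions in $\alpha_s(\varepsilon)$. Call the resulting model $\mathcal M$.

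Let $s$ have depth $j$ and survive $w$. We prove, for $\psi\in\Gamma^0$ of knowledge depth at most $d-j$, that
$$\mathcal M|_w,s\models\psi\quad\text{iff}\quad\psi\in\alpha_s(w).$$
The proof is by induction on $\psi$. Propositions are preserved along live edges by Lemma 1, and the Boolean cases are immediate.

Let $\psi=\langle\pi\rangle\chi$. If $\psi\in\alpha_s(w)$, apply (F) and the induction hypothesis. Conversely, if $v$ witnesses the truth of $\psi$, then $\chi\in\alpha_s(wv)$. Apply (U) and (1) backwards along $v$.

Let $\psi=\hat K_i\chi$, so that $j<d$. The $i$-class of $s$ was constructed from some $U_{r,i}$, where $r$ is $s$ or its parent. Put $C=\mathrm{last}(U_{r,i}(w))$.

Each surviving member of this class has, at $w$, the type of a point in a canonical $i$-class of type $C$. The types in $C$ record whether $\chi$ holds. Therefore $\hat K_i\chi\in\alpha_s(w)$ iff some member of $C$ contains $\chi$. Every member of $C$ is realized at $w$ by a child of $r$, so this holds iff some surviving member $t$ of the class has $\chi\in\alpha_t(w)$. All such $t$ have depth at most $j+1$, and the induction hypothesis applies.

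Thus $\mathcal M,s_0\models\varphi$, and every consistent formula has a model. ∎

## 5 No finite robust calculus for finite models

**Theorem 2.** *Let $|\Sigma|\ge2$. Every finite calculus that is robustly sound for finite models fails to derive some formula valid in all finite models. The formula can be chosen with one agent, two letters and no propositions.*

We construct formulas $\varphi_L$ that have no finite model, together with generalized models $\mathcal N_L$ that satisfy them. We then show that any fixed robustly sound rule preserves truth throughout $\mathcal N_L$ once $L$ is large.

### 5.1 The formulas and their models

Call two of the letters $0$ and $1$. For $L\ge1$, let $B=0\{0,1\}^L$ be the set of *blocks*. Put $P=\langle1\rangle\top$ and
$$\varphi_L=K[B^*]\bigwedge_{\beta\in B}\langle\beta\rangle\top\ \wedge\ [B^*]\bigvee_{\beta\in B}\Big(K(P\to[\beta]P)\wedge\hat K(\neg P\wedge\langle\beta\rangle P)\Big).$$

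**Lemma 6.** *The formula $\varphi_L$ has no finite model.*

*Proof.* By the first conjunct, all states in the agent's class survive every $u\in B^*$. Let $S_u$ be the set of those satisfying $P$ after $u$. By the second conjunct, for each $u$ there is a block $\beta$ with $S_u\subsetneq S_{u\beta}$. This yields an infinite strictly increasing sequence of sets. ∎

In $\mathcal N_L$, the block $\beta$ in this argument will be random. It can be detected at the beginning of the block, but not after a letter of the block has been observed.

Words in $B^*$ are *checkpoints*, their prefixes are *trunk words*, and words in $B^*1$ are *leaves*. The *level* of a trunk word $u$ is $|u|$, and its *phase* is $|u|\bmod(L+1)$. Put $t(u)=\lceil|u|/(L+1)\rceil$.

Let $\sigma_0,\sigma_1,\ldots$ be a sequence of blocks, called *signals*. A set $Z\subseteq B^*$ is *closed* if $u\in Z\cap B^t$ implies $u\sigma_t\in Z$. The *$k$-view* of $Z$ at a trunk word $u$ consists of:

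- the phase of $u$;
- the signals $\sigma_{t(u)},\ldots,\sigma_{t(u)+k-1}$;
- the set $\{v:uv\in Z\cap B^{\le t(u)+k}\}$.

A *$k$-view* is any triple arising in this way from some signal sequence and some closed set. There are finitely many $k$-views. We also use the name $W$ of a view for its third component.

A view *fits* $u$ if it has the correct phase and signals. This depends only on $|u|$. If $W$ fits $u$, the least closed set containing $uW$ has view $W$ at $u$.

Say that a trunk word $u$ of length greater than $n(L+1)$ *follows the signals from $n$* if its letters after position $n(L+1)$ form a prefix of $\sigma_n\sigma_{n+1}\cdots$. In this case, its *remainder* is the word $v$ such that $uv\in B^{t(u)}$ also follows the signals from $n$.

**Lemma 7 (Grafting).** *Let $Z$ be closed, let $u$ be a trunk word with $|u|>n(L+1)$, and let $W$ fit $u$. Some closed set agrees with $Z$ on $B^{\le n}$ and has view $W$ at $u$, unless all of the following hold:*

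- *$u$ follows the signals from $n$;*
- *the prefix of $u$ in $B^n$ belongs to $Z$;*
- *the remainder of $u$ is not in $W$.*

*Proof.* Take the least closed set containing $Z\cap B^{\le n}$ and $uW$. Beyond $B^{\le n}$, the first set generates only words $y\sigma_n\cdots\sigma_t$ with $y\in Z\cap B^n$. If either of the first two conditions fails, none of these extends $u$. If the third fails, those that extend $u$ are already generated by $uW$. ∎

A *request* is a triple $(u,X,W)$ with the following components. The word $u$ is a trunk word, $W$ is a view, and $X$ is an infinite regular set such that all words in $uX$ are trunk words with the phase of $W$. There are countably many requests. A closed set is *rich* if, for every request, it has view $W$ at some word in $uX$.

Choose the signals independently and uniformly. With probability one, they have two properties.

**(R1)** For every request $(u,X,W)$ and every $n$, there is a word in $uX$, longer than $n(L+1)$, that $W$ fits and that does not follow the signals from $n$.

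**(R2)** For all sufficiently large $t$, the word $\sigma_0\cdots\sigma_{t-1}$ has plain Kolmogorov complexity at least $(L-1)t$.

For (R1), let $W$ be a $k$-view and take a long word in $uX$. With probability $(1-2^{-L})2^{-Lk}$, its last complete block differs from the corresponding signal and $W$ fits it. Words of sufficiently separated lengths give independent events. For (R2), the probability of failure at $t$ is at most $2^{-t}$, so the Borel–Cantelli lemma applies.

Fix signals with both properties. Every closed set agrees on any prescribed $B^{\le n}$ with a rich closed set. To see this, enumerate the requests and meet them successively by (R1) and Lemma 7. After each step, increase $n$ enough to protect the view just created, and finally take the limit.

The states of $\mathcal N_L$ are the rich closed sets. The expectation of $Z$ consists of all trunk words together with $Z1$. All agents have the universal relation, and all propositions are false.

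By the preceding paragraph, every view fitting $u$ is realized at $u$ by a state. For the same reason, the closed set in Lemma 7 can be taken to be a state.

After a checkpoint $u$, the state $Z$ satisfies $P$ iff $u\in Z$. Thus $\mathcal N_L$ satisfies $\varphi_L$: at $u\in B^t$, the disjunct for $\sigma_t$ holds.

**Lemma 8 (Locality).** *For every formula $\psi$ there is $k$ such that the truth of $\psi$ at a state after a trunk word depends only on its $k$-view. After leaves, the truth value of $\psi$ is constant.*

*Proof.* After a leaf, every surviving state has expectation $\{\varepsilon\}$ and the empty valuation. This proves the second assertion.

For the first, use induction on $\psi$. Atoms and Boolean operations are immediate. The formula $\hat K_i\chi$ holds iff some fitting view makes $\chi$ true, and this depends only on the phase and the next $k$ signals.

Consider $\langle\pi\rangle\chi$ after a trunk word $u$ of a fixed phase. Divide the possible witnesses according to the phase in which they end, treating witnesses that end in a leaf separately. For the latter, remove the final $1$ and require the resulting checkpoint to belong to the state. If $\chi$ is false after leaves, omit these witnesses.

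We obtain a finite disjunction of conditions of the form
$$\text{for some }w\in X,\text{ the view at }uw\text{ belongs to }\mathcal W .$$
Here $X$ is regular, all words in $uX$ are trunk words of one phase, and $\mathcal W$ is a set of views of that phase. Both $X$ and $\mathcal W$ depend on $u$ only through its phase.

If $X$ is finite, a sufficiently large view at $u$ decides the condition. If $X$ is infinite, richness makes it equivalent to $\mathcal W\ne\emptyset$. ∎

### 5.2 What one rule can distinguish

Fix a rule and an instance of it over $\Sigma$. Substitute the letters, agents and propositions of the instance, but keep the formula variables and expression variables. If the value of an expression variable $x$ contains $\varepsilon$, replace $x$ by $\varepsilon+x$ and remove $\varepsilon$ from its value.

The letters and expression variables are now called *labels*. Each label denotes a regular set of nonempty words. Regard the premises and conclusion as formulas over the alphabet of labels, with formula variables as additional atoms. Form $\Gamma^0$ and $\Gamma$ from them as in Section 4.1.

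Choose $g$ bounding both $|\Gamma|$ and the number of labels. **The bound $g$ depends only on the rule and on $\Sigma$, and not on the instance.** Assume from now on that
$$1+(L+1)^2g^2\le2^{L-2}. \tag{2}$$

Interpret $\Gamma$ in $\mathcal N_L$ through the instance. Equivalence (U), written with labels in place of letters, is true under this interpretation.

In this section, the *type* of a state after a word is the set of members of $\Gamma$ true there. By Lemma 8, there is $k$ such that types after trunk words are determined by $k$-views. This $k$ may be much larger than $L$. The set $C_m$ of types occurring after a trunk word depends only on its level $m$. There is a single type $\lambda$ after leaves.

Form a graph whose vertices are the levels and one additional vertex, $\mathsf{end}$. For a label $\ell$, there is an *$\ell$-edge* from $m$ to $m'$ if some word of $\ell$ leads from a trunk word of level $m$ to one of level $m'$. There is an $\ell$-edge from $m$ to $\mathsf{end}$ if some word of $\ell$ leads from such a trunk word to a leaf. In either case, the edge *carries* all these words. They do not depend on the trunk word chosen.

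An edge *relates* $\tau$ to $\tau'$ if some state changes from type $\tau$ to type $\tau'$ along a word that the edge carries. We put $\tau'=\dagger$ if the state does not survive, which can happen only on edges to $\mathsf{end}$. The following facts are immediate.

- **(a)** An edge from $m$ relates every type in $C_m$ to a type or to $\dagger$. If its target is $m'$, every type in $C_{m'}$ has a predecessor.
- **(b)** If an $\ell$-edge relates $\tau$ to a type containing $\psi\in\Gamma^0$, then $\langle\ell\rangle\psi\in\tau$.
- **(c)** If $\langle\ell\rangle\psi\in\tau\in C_m$, with $\psi\in\Gamma^0$, then some $\ell$-edge from $m$ relates $\tau$ to a type containing $\psi$. If $\ell$ is a letter, this is the only $\ell$-edge from $m$, and it relates $\tau$ only to such types.

The next lemma says that the rule cannot keep track of the increasing sets in Lemma 6.

**Lemma 9 (Mixing).** *Consider an infinite path through levels $m_0<m_1<\cdots$, and let $\tau\in C_{m_0}$. For all sufficiently large $j$, the composite relation of its first $j$ edges relates $\tau$ to every type in $C_{m_j}$.*

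*Proof.* Let $A_j$ be the image of $\tau$ under this relation. By (a), once $A_j=C_{m_j}$, equality persists. Suppose that equality never holds. We shall compress the signals, contradicting (R2).

Choose a trunk word $u_0$ of level $m_0$ and a state $Z$ having type $\tau$ there. Put $n=t(u_0)+k$. Any state agreeing with $Z$ on $B^{\le n}$ also has type $\tau$ at $u_0$. Choose a carried word on each edge, and let $u_j$ be the trunk word reached after $j$ edges.

*Step 1: late edges carry just one word.* Suppose that some $u_j$ longer than $n(L+1)$ does not follow the signals from $n$. Lemma 7 then realizes every fitting view at $u_j$ by a state of type $\tau$ at $u_0$. This gives $A_j=C_{m_j}$, a contradiction.

So the words $u_j$ follow the signals from $n$, whichever carried words were chosen. Each edge starting at a level at least $n(L+1)$ therefore carries exactly one word, the corresponding factor of $\sigma_0\sigma_1\cdots$.

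*Step 2: remainders belong to short lists.* Let $v$ lead from level $m$ to the first checkpoint level at or after $m$. Call $v$ *tracked at $m$* if a fitting $k$-view containing $v$ never has the same type as a fitting $k$-view containing no word with prefix $v$.

At most $g$ words are tracked at $m$. Indeed, for each subset of the tracked words, take the view containing all their extensions to checkpoints within its range. These views fit, and different subsets give different types. There are at most $2^g$ types.

We claim that, for $m_j>n(L+1)$, the remainder $v$ of $u_j$ is tracked at $m_j$. By Lemma 7, every fitting view containing $v$ is realized by a state of type $\tau$ at $u_0$. Its type thus belongs to $A_j$.

Suppose that a fitting view with no extension of $v$ also had its type in $A_j$. Take a state $Z'$ with this view at $u_j$, put $n'=t(u_j)+k$, and choose $j'$ with $m_{j'}>n'(L+1)$. The word $u_{j'}$ extends $u_jv$, so its prefix in $B^{n'}$ is not in $Z'$. Lemma 7 realizes every fitting view at $u_{j'}$ while preserving the view of $Z'$ at $u_j$. This gives $A_{j'}=C_{m_{j'}}$, a contradiction. The claim follows.

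*Step 3: compression.* Assign a level $m$ to block $t$ if $t(L+1)<m\le(t+1)(L+1)$. At such a level, the list of tracked words is computable from the phase and $\sigma_{t+1},\ldots,\sigma_{t+k}$. The computation uses only the finite table assigning types to $k$-views.

Fix a block $t_0\ge n$ containing a level visited by the path. Let $t_1>t_0$ be another such block. For each block from $t_0$ to $t_1$, record either that it has no visited level, or the following data:

- the positions within the block of its first and last visited levels;
- the label of the edge entering the first;
- the index of the remainder in the list of tracked words at the first.

By (2), each record takes at most $L-2$ bits.

These records determine the endpoints and label of every edge passing from one block to a later one within this interval. By Step 1, each such edge carries a unique word, which can be computed from the language of its label.

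For $t_0<t\le t_1$, the signal $\sigma_t$ consists of letters on one such edge, followed by the recorded remainder if block $t$ is visited. Given $\sigma_{t_1+1},\ldots,\sigma_{t_1+k}$, we can therefore recover
$$\sigma_{t_1},\ \sigma_{t_1-1},\ \ldots,\ \sigma_{t_0+1}$$
in this order.

The table of types, the label languages, $k$ and $\sigma_0,\ldots,\sigma_{t_0}$ are fixed finite data. Hence $\sigma_0\cdots\sigma_{t_1+k}$ has complexity at most $(L-2)t_1+O(1)$. Since $t_1$ can be arbitrarily large, this contradicts (R2). ∎

### 5.3 A finite countermodel to the rule

**Lemma 10.** *Assume (2). Suppose that the premises of the instance hold throughout $\mathcal N_L$, but its conclusion does not. Then some instance of the rule over a larger finite alphabet fails in the same way in a finite model.*

*Proof.* We construct a finite graph along which finitely many tokens change their types. The tokens will be the states of the model.

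*Step 1: finite trees.* Only finitely many sets occur as $C_m$. For each such set $C$, fix a level $m(C)$ at which it occurs. For each $\tau\in C$, fix a trunk word of this level and a state having type $\tau$ there.

For every $\langle\rho\rangle\chi\in\tau\cap\Gamma^0$, choose a witness for this state. It gives a finite path whose labels spell a word of $\mathcal L(\rho)$, together with related types starting at $\tau$ and ending with a type containing $\chi$. Call these the *witness paths* for $\tau$.

Keep the following edges of the graph:

- all letter edges;
- the edges of the finitely many witness paths;
- one edge as in (c) for every level, type and formula $\langle\ell\rangle\psi$ in that type.

Replace each retained edge labelled by an expression variable with $2g$ parallel copies. The resulting graph is finitely branching.

By Lemma 9, fact (a) and König's lemma, there is $D\ge1$ with the following property. Every path of $D$ edges from a level $m(C)$ to a level $m'$ relates every type in $C$ to every type in $C_{m'}$. Increase $D$ so that it also bounds the lengths of the witness paths.

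Let $T_C$ be the unfolding from $m(C)$ to depth $D$. Its nodes at depth $D$ that do not lie over $\mathsf{end}$ are its *exits*.

*Step 2: threads.* A *thread* labels the nodes of $T_C$ by types, or by $\dagger$ over $\mathsf{end}$, respecting the relation on every edge. We also require a witness for every formula $\langle\ell\rangle\psi$, with $\psi\in\Gamma^0$, in a type at depth less than $D$. That is, some $\ell$-child must have a type containing $\psi$.

Any consistent labelling of at most $g$ paths from the root extends to a thread. Proceed downwards. At a node, at most $g$ children are already labelled. There are at most $g$ requirements for expression variables, and the $2g$ copies leave room to meet them by (c). Requirements for letters are met automatically, again by (c). Label the remaining children using (a).

We obtain three consequences.

1. Every type of $C_m$ occurs in some thread at each node over $m$. Trace the type back to the root using (a).
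2. For any root type, any exit and any type at that exit, some thread connects the two types.
3. Every $\tau\in C$ has a *fulfilling* thread, which contains all its witness paths.

For the third, route different witness paths through different copies of variable edges. They then share only initial letter edges. On these edges they agree, because they come from the same state of $\mathcal N_L$.

*Step 3: tokens.* Choose $q\ge2$ exceeding the number of threads in every $T_C$. Take $2^gq^2$ tokens in a fixed cyclic order. A *configuration* consists of a set $C$, a designated token, and an assignment of types in $C$ to the tokens that uses every type at least $q$ times. There are finitely many configurations, and at least one for each $C$.

In each configuration, assign every token a thread starting with its type. Give the designated token a fulfilling thread, and use every thread at least once. Some type has at least $q^2$ tokens, so we can also use each thread starting with that type at least $q$ times.

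By consequence 2, every type at every exit receives at least $q$ tokens. Identify the exit with the root of the resulting configuration, designating the next token in the cyclic order. Doing this for a copy of $T_C$ for each configuration gives a finite graph.

Merge all nodes over $\mathsf{end}$. A token entering this vertex survives with type $\lambda$ or dies, according to its thread. At every other vertex, all tokens are alive and, by consequence 1, their types form exactly some $C_m$.

*Step 4: the model.* Retain the letters on letter edges. Give each variable edge its own new letter, and interpret an expression variable as the sum of the new letters on its edges.

For each formula variable $X$, introduce a new letter $c_X$. From every vertex, including $\mathsf{end}$, it leads to $\mathsf{end}$. A token survives it exactly when its type contains $X$. Interpret $X$ as $\langle c_X\rangle\top$. A letter with no outgoing edge kills all tokens.

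Choose an initial vertex at which some token has a type omitting the conclusion of the rule. If that type is $\lambda$, we may start at $\mathsf{end}$ with all tokens alive.

The expectation of a token is the set of words it survives from this vertex. It is regular, since the graph is finite. Give every agent the universal relation, and make all propositions false.

We show that a formula of $\Gamma^0$, under the new interpretation, is true at a live token iff it belongs to the token's current type. Use induction on the formula. Atoms and Boolean operations are immediate. The knowledge case holds because the live types form some $C_m$ or $\{\lambda\}$.

If $\langle\rho\rangle\chi$ is true, apply the induction hypothesis at the end of a witnessing path. Then use (b) and (U) backwards to place $\langle\rho\rangle\chi$ in the initial type.

Conversely, suppose that the type contains $\langle\rho\rangle\chi$. By (U) and the definition of a thread, either the empty word is a witness, or we can follow an edge on which the token survives with the corresponding residual formula. Repeat this step. At $\mathsf{end}$ the empty word must be a witness, since labels denote nonempty words. If the process does not stop, it reaches a configuration in which this token is designated. Its fulfilling thread then completes the witness.

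Every type in the finite model occurs in $\mathcal N_L$, so the premises hold throughout it. The conclusion fails at the initial vertex. ∎

*Proof of Theorem 2.* Choose $L$ satisfying (2) for every rule of the calculus. By Lemma 10 and robust soundness, every rule instance over $\Sigma$ preserves truth throughout $\mathcal N_L$. Thus every derivable formula holds throughout $\mathcal N_L$.

The formula $\neg\varphi_L$ does not, so it is not derivable. By Lemma 6, it is valid in all finite models. ∎

## 6 Calculi for finite expectations

Finally, consider models in which each $Exp(s)$ is a finite language. We use two Löb schemes:
$$\begin{aligned}\mathsf{L1}:&\quad[\Sigma^+]([\Sigma^+]\varphi\to\varphi)\to[\Sigma^+]\varphi,\\ \mathsf{L2}:&\quad K_i[\Sigma^+](K_i[\Sigma^+]\varphi\to\varphi)\to K_i[\Sigma^+]\varphi .\end{aligned}$$

**Theorem 3.** *The calculus $\mathsf H+\mathsf{L1}$ is robustly sound and weakly complete for models with finite expectations. The calculus $\mathsf H+\mathsf{L1}+\mathsf{L2}$ is robustly sound and weakly complete for finite models with finite expectations.*

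*Proof.* The modalities $[\Sigma^+]$ and $K_i[\Sigma^+]$ describe transitive relations on pairs consisting of an observation and a surviving state. The first has no infinite forward path when expectations are finite. The second has none when the model is also finite. This proves soundness, also over larger alphabets.

For either modality $\Box$, its Löb scheme allows us to infer $\neg\theta$ from $\Box\neg\theta\to\neg\theta$. In particular:

- with $\mathsf{L1}$, from $\theta\to\langle\Sigma\rangle\theta$ we can infer $\neg\theta$;
- with $\mathsf{L2}$, from $\theta\to\hat K_i\langle\Sigma\rangle\theta$ we can infer $\neg\theta$.

Repeat Section 4 with points that are maximal consistent for the extended calculus. Call a tree *terminating* if its last entry is dead at all but finitely many words. We claim that terminating trees form a dense open set for point shapes when $\mathsf{L1}$ is available, and for class shapes when $\mathsf{L2}$ is available.

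Openness holds because dead entries stay dead. For density, it suffices to show that every chain type is the root of a terminating tree. Let $Y$ be the set of counterexamples of a fixed shape. All its members have live last entries.

For each $\gamma\in Y$, there is a letter $a$ such that every $a$-successor of $\gamma$ belongs to $Y$. Otherwise we could combine terminating trees for suitable successors into one for $\gamma$.

Put $\theta=\bigvee_{\gamma\in Y}\delta_\gamma$, and let $\theta\in x$. Take a chain supplied by Lemma 3, and apply the letter just chosen for its type. The new chain type belongs to $Y$, so its last entry is live.

For a point shape, this gives $xa\neq\dagger$ and $\theta\in xa$. For a class shape with last agent $i$, it gives $y\sim_i x$ with $ya\ne\dagger$ and $\theta\in ya$. Hence we derive $\theta\to\langle\Sigma\rangle\theta$ or $\theta\to\hat K_i\langle\Sigma\rangle\theta$, respectively.

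The corresponding Löb rule gives $\vdash\neg\theta$. Each $\delta_\gamma$ is consistent, so $Y=\emptyset$. This proves the claim.

Add termination to the definition of goodness for these shapes. Lemma 5 remains true, and goodness remains MSO-definable. In the model of Section 4.4, termination for point shapes makes every expectation finite. Termination for class shapes gives each state finitely many children. Since states have depth at most $d$, the model is then finite. ∎

## 7 Related work

The tableau system of [3] treats star-free formulas. That paper also translates the word fragment into public announcement logic. Such formulas concern only finitely many observations, so they do not raise the fulfilment problem of Section 4.

The individual axioms of $\mathsf H$ are familiar. Determinism, persistence of facts and commutation with knowledge are in the style of Wang and Cao's axiomatization of public announcements [8]. Combinations of PDL with an S5 modality are studied in [9, 10].

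The closest completeness proofs are those of Halpern, van der Meyden and Vardi for knowledge and linear time [11]. Our nested types adapt their $k$-trees, and Lemma 4 follows the pattern of Kozen and Parikh [6]. In POL, witnesses must additionally coexist on one branching tree of observations, may outlive the states that requested them, and must have regular expectations. Chains, generic lifts and Rabin's theorem handle these requirements. Category arguments for completeness go back to Rasiowa and Sikorski [12].

Baltag, Moss and Solecki show that iterated announcements lack the finite model property [13], using an example in the same spirit as $\eta$. The increasing sets in Lemma 6 correspond to the *accumulators* of Bertrand et al. in population control [14], which is also the closest precedent for our use of tokens. Here the additional task is to hide an accumulator from every instance of a fixed rule, however large its formulas and expressions are.

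## 8 Perspectives

Theorem 2 leaves several routes to a finite description of finite-model reasoning. It does not cover rules that preserve only validity, rules with freshness conditions, or schemes whose soundness depends on the absence of further letters. It also leaves the one-letter case open.

Another route is to add tests to observation expressions. A test could select the block that makes $S_u$ grow in Lemma 6, whereas the proof of Lemma 9 uses the fact that a label denotes the same language at every state. It would be interesting to know whether tests permit a finite robust calculus for finite models with any number of agents.

## References

[1] H. van Ditmarsch, S. Ghosh, R. Verbrugge and Y. Wang. Hidden protocols: Modifying our expectations in an evolving world. *Artificial Intelligence* 208, 2014.

[2] S. Chakraborty, A. Ghosh, S. Ghosh and F. Schwarzentruber. On verifying expectations and observations of intelligent agents. *IJCAI*, 2022. arXiv:2205.00784.

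[3] S. Chakraborty, A. Ghosh, S. Ghosh and F. Schwarzentruber. On simple expectations and observations of intelligent agents: A complexity study. *KR*, 2023. arXiv:2306.02769.

[4] A. Ghosh, S. Ghosh and F. Schwarzentruber. Reasoning about knowledge on regular expressions is 2EXPTIME-complete. arXiv:2508.09784, 2025.

[5] J. S. Miller and L. S. Moss. The undecidability of iterated modal relativization. *Studia Logica* 79, 2005.

[6] D. Kozen and R. Parikh. An elementary proof of the completeness of PDL. *Theoretical Computer Science* 14, 1981.

[7] M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. American Mathematical Society, 1972.

[8] Y. Wang and Q. Cao. On axiomatizations of public announcement logic. *Synthese* 190, 2013.

[9] D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

[10] R. A. Schmidt and D. Tishkovsky. On combinations of propositional dynamic logic and doxastic modal logics. *Journal of Logic, Language and Information* 17, 2008.

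[11] J. Y. Halpern, R. van der Meyden and M. Y. Vardi. Complete axiomatizations for reasoning about knowledge and time. *SIAM Journal on Computing* 33, 2004.

[12] H. Rasiowa and R. Sikorski. A proof of the completeness theorem of Gödel. *Fundamenta Mathematicae* 37, 1950.

[13] A. Baltag, L. S. Moss and S. Solecki. Logics for epistemic actions: Completeness, decidability, expressivity. arXiv:2203.06744, 2022.

[14] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15, 2019. arXiv:1807.00893.
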